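# The Price of State-Dependent Scheduling in $\mathcal H_2$ Control of Linear Parameter-Varying Systems under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller designed for a *linear parameter-varying* (LPV) embedding of a nonlinear system passes its stability and $\ell_2$-gain guarantees on to that system. We ask how much of a stochastic $\mathcal H_2$ guarantee is passed on, given that the scheduling then depends on the noise. We consider discrete-time plants with $n_{\rm x}$ states and Gaussian white noise, where the plant and the state-feedback gain are affine in $n_{\rm p}$ scheduling variables from a compact convex set. The LPV $\mathcal H_2$-norm $h$ alone gives no bound. Together with the $\ell_2$-gain $g$, it bounds the root-mean-square output by

$$h+23\,g\sqrt{n_{\rm p}\ln(1+n_{\rm x}/n_{\rm p})}$$

for every scheduling map. On boxes, for all $n_{\rm x}\ge2$ and $n_{\rm p}\ge1$, the correction term is optimal up to an absolute factor, in the worst case over plants, controllers and analytic scheduling maps. For affine closed loops on boxes, the factor multiplying $g$ reduces to $\sqrt{2n_{\rm p}\ln2}$, the best possible value independent of $n_{\rm x}$. The logarithm is therefore caused by the product of a scheduled input matrix and a scheduled gain. For polytopic scheduling sets, we also give a semi-definite program that synthesizes, from noise-free data, controllers with a valid nonlinear guarantee.

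## 1 Introduction

A main use of the LPV framework is to control nonlinear systems with convex tools. The nonlinearities are collected in a *scheduling map* $p=\psi(x)$, and the controller is designed as if $p$ were a free signal. Every nonlinear trajectory is then also an LPV trajectory. Properties that hold trajectory by trajectory, such as stability of the origin or an $\ell_2$-gain bound, are thus inherited. This *embedding principle* has known limits at forced equilibria [2].

Verhoek, Tóth and Abbas [1] synthesize LPV state-feedback controllers directly from one data sequence. Two features of their work motivate this paper. First, both the input matrix and the gain are scheduled, so the closed loop depends on $p\otimes p$. Second, one of their objectives is the $\mathcal H_2^{\rm g}$-norm of [3], the root-mean-square output under white noise. Their $\mathcal H_2^{\rm g}$ result [1, Thm. 5] concerns scheduling that is independent of the state. They then invoke the embedding principle [1, Rem. 5] and apply the design to a nonlinear unbalanced disc. However, an expectation over the noise is not a trajectory-wise property, and $\psi(x_k)$ depends on that noise. What does the certificate say about the nonlinear system?

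The closest earlier results come from robust $\mathcal H_2$ analysis, surveyed in [4]. Bounds of observability-Gramian type [5, 6] tolerate causal nonlinear perturbations. Set descriptions of white noise [7] give a worst-case alternative, recently used for gain-scheduled synthesis in [8]. These approaches use only second-order properties of the noise, and they replace the LPV norm by a different quantity. To our knowledge, the gap between the LPV norm and the nonlinear performance has not been determined. Our contributions are:

- **C1:** For Gaussian noise, we bound this gap by the $\ell_2$-gain times a factor that depends only on $n_{\rm x}$ and $n_{\rm p}$. No time constant and no regularity of $\psi$ enters the factor.
- **C2:** On boxes and for $n_{\rm x}\geq 2$, we prove matching worst-case lower bounds. They show that the $p\otimes p$ term changes the order of the gap.
- **C3:** For polytopic scheduling sets and noise-free data, we give *linear matrix inequalities* (LMIs) for synthesis whose guarantee holds for every scheduling map.
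- **C4:** We exhibit systems for which our bound is below $4.4$, while every bound that holds for all causal schedules and all white noise distributions is at least $\sqrt{n_{\rm x}/2}$.

Section 2 formulates the problem. Sections 3 and 4 give C1 and C2. Section 5 treats synthesis (C3), Section 6 contains the comparison (C4), and Section 7 concludes. A dynamic programming argument is deferred to the appendix.

#### Notation

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. For a random variable $Y$, we write $\|Y\|_{L_2}=(\mathbb EY^2)^{1/2}$. The symbols $\otimes$, $\mathrm{col}$, $\mathrm{co}$ and $*$ stand for the Kronecker product, vertical stacking, the convex hull and blocks implied by symmetry.

## 2 Problem setting

As in [1, Sec. 5.2], consider

$$x_{k+1}=A(p_k)x_k+B(p_k)u_k+w_k,\qquad u_k=K(p_k)x_k,\qquad x_0=0. \tag{1}$$

Here $x_k\in\mathbb R^{n_{\rm x}}$, the functions $A,B,K$ are affine, and $p_k$ lies in a compact convex set $\mathbb P\subset\mathbb R^{n_{\rm p}}$. Given weights $Q\succeq0$ and $R\succ0$, the closed loop is

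$$x_{k+1}=A_{\rm CL}(p_k)x_k+w_k,\qquad z_k=C_{\rm CL}(p_k)x_k, \tag{2}$$

with $A_{\rm CL}=A+BK$ and $C_{\rm CL}=\mathrm{col}(Q^{1/2},R^{1/2}K)$. In general $A_{\rm CL}$ is quadratic in $p$. We call the closed loop *affine* if $A_{\rm CL}$ is affine, as happens when $B$ or $K$ is constant. Except in Section 6, the $w_k$ are independent $\mathcal N(0,I)$ vectors.

A *schedule* is any $\mathbb P$-valued process on the same probability space as $w$. It is *causal* if $p_k$ is a measurable function of $w_0,\dots,w_{k-1}$. Its performance is

$$J(p)=\limsup_{N\to\infty}\Big(\frac1N\sum_{k=0}^{N-1}\mathbb E|z_k|^2\Big)^{1/2}. \tag{3}$$

We write $\underline J(p)$ for the corresponding lower limit, and $J(\psi)$ when $p_k=\psi(x_k)$.

For $q\in\mathbb P^N$, let $G_N(q)$ be the matrix that maps $\mathrm{col}(w_0,\dots,w_{N-1})$ to $\mathrm{col}(z_0,\dots,z_{N-1})$ when $(p_0,\dots,p_{N-1})=q$. The $\mathcal H_2^{\rm g}$-norm and the $\ell_2$-gain of (2) are

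$$h=\sup_{p\ \text{deterministic}}J(p),\qquad g=\sup_{N}\ \max_{q\in\mathbb P^N}\|G_N(q)\|.$$

We assume $g<\infty$. This holds if (2) is *quadratically stable*, i.e., $A_{\rm CL}PA_{\rm CL}^\top\prec P$ on $\mathbb P$ for some $P\succ0$. For all $q\in\mathbb P^N$ and all schedules $p$,

$$\|G_N(q)\|_{\rm F}^2\le Nh^2,\qquad J(p)\le g\sqrt{n_{\rm x}}. \tag{4}$$

For the first inequality, repeat $q$ periodically. The expected output energy over $jN$ steps is $\|G_{jN}\|_{\rm F}^2$, and $G_{jN}$ has $j$ diagonal blocks equal to $G_N(q)$. The second follows from $\mathbb E|w_k|^2=n_{\rm x}$.

We call (2) *certified with levels* $(\eta,\gamma)$ if there are $P\succ0$ and $S$ such that, on $\mathbb P$,

$$\begin{bmatrix}A_{\rm CL}\\ C_{\rm CL}\end{bmatrix}P\begin{bmatrix}A_{\rm CL}\\ C_{\rm CL}\end{bmatrix}^\top\prec\begin{bmatrix}P-I&0\\0&\gamma^2I\end{bmatrix}, \tag{5a}$$

$$R^{1/2}KPK^\top R^{1/2}\prec S,\qquad \operatorname{tr}(QP)+\operatorname{tr}S<\eta^2. \tag{5b}$$

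Up to Schur complements and scaling, these are the inequalities behind [1, Thms. 5 and 6], with a common $P$. For deterministic schedules they give $\mathbb Ex_kx_k^\top\preceq P$ by induction, so $h\le\eta$. Moreover, (5a) says that $(P^{-1/2}x_k,w_k)\mapsto(P^{-1/2}x_{k+1},z_k/\gamma)$ is a contraction, so $g\le\gamma$.

The familiar effect of noise rectification shows that $\eta$ alone does not bound $J(\psi)$.

**Example 1 (An optimal design with an invalid nonlinear bound).** For $0<a<1$, let

$$A(p)=\begin{bmatrix}0&0\\p&a\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad Q=\operatorname{diag}\Big(0,\frac{1-a^2}2\Big),\quad R=1,\quad\mathbb P=[-1,1].$$

The gain $K=0$ is certified for every $\eta>1$. Take $P=b\operatorname{diag}(1,2/(1-a^2))$ with $1<b<\eta^2$, a small $S$ and a large $\gamma$.

No gain is certified with $\eta\le1$. Indeed, (5a) gives $P_{11}>1$, and averaging its $(2,2)$ entry over $p=\pm1$ gives $(1-a^2)P_{22}>1+P_{11}$.

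Now let $K=0$ and $\psi(x)=\sin x_1$. Since $\mathbb E[\xi\sin\xi]=e^{-1/2}$ for $\xi\sim\mathcal N(0,1)$, the mean of the second state tends to $e^{-1/2}/(1-a)$. Hence

$$h\le1,\qquad J(\psi)^2\ge\frac{1+a}{2e(1-a)}\longrightarrow\infty\quad\text{as }a\to1.$$

#### Problem statement

Find the smallest $\Gamma$, depending only on the dimensions, such that $J(\psi)\le h+\Gamma g$ for all closed loops (2) and all scheduling maps. By (4), $\Gamma\le\sqrt{n_{\rm x}}$.

## 3 Performance bounds under state-dependent scheduling

This section uses only the degrees of $A_{\rm CL}$ and $C_{\rm CL}$ in $p$. The nonzero blocks of $G_N$ are $C_{\rm CL}(p_k)A_{\rm CL}(p_{k-1})\cdots A_{\rm CL}(p_{i+1})$ for $i<k$. Thus $G_N$ has degree at most two in each $p_k$ separately, and at most one for an affine closed loop.

### 3.1 A maximal inequality

Our first tool is an instance of the standard exponential-moment bound for maxima [9, Sec. 2.5].

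**Lemma 1 (Gaussian maxima).** *Let $\omega$ be a standard Gaussian vector, and let $\|T_i\|_{\rm F}\le a$ and $\|T_i\|\le b$ for $i=1,\dots,\nu$. Then*

$$\big\|\max_i|T_i\omega|\big\|_{L_2}\le a+b\sqrt{2\ln\nu}.$$

*Proof.* Assume $b>0$, take $s\in(0,1)$, and put $\lambda=s/(2b^2)$. In terms of the singular values $\sigma_j$ of $T_i$,

$$\ln\mathbb Ee^{\lambda|T_i\omega|^2}=-\tfrac12\sum_j\ln(1-2\lambda\sigma_j^2)\le\frac{\lambda a^2}{1-s}.$$

Jensen's inequality gives $\mathbb E\max_i|T_i\omega|^2\le a^2/(1-s)+2b^2(\ln\nu)/s$. The infimum over $s$ is $(a+b\sqrt{2\ln\nu})^2$. ∎

### 3.2 Affine closed loops

**Theorem 1 (Affine dependence).** *If $A_{\rm CL}$ and $C_{\rm CL}$ are affine and $\mathbb P$ is the convex hull of $n_{\rm v}$ points, then every schedule satisfies*

$$J(p)\le h+g\sqrt{2\ln n_{\rm v}}.$$

*Proof.* For fixed $w$, the function $|G_N(q)w|$ is convex in each of the $N$ scheduling values. Its maximum is therefore attained at one of the $n_{\rm v}^N$ vertex sequences. By (4) and Lemma 1, the $L_2$-norm of this maximum is at most $\sqrt Nh+g\sqrt{2N\ln n_{\rm v}}$. ∎

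The argument treats the schedule as a choice made after seeing the noise, as in the analysis of selection bias [10].

### 3.3 Quadratic closed loops

For quadratic dependence the vertices no longer suffice. Gridding $\mathbb P^N$ directly produces a factor $\sqrt{\ln N}$, which diverges. We avoid this by cutting time into blocks that interact only through the state. We need the following classical result.

**Lemma 2 (Sign patterns [11, Thm. 3]).** *Given $s$ real polynomials of degree at most $d$ in $D\le s$ variables, the number of sign vectors in $\{-1,1\}^s$ that they attain is at most $(4eds/D)^D$.*

**Theorem 2 (Quadratic dependence).** *For every closed loop (2) on a compact convex $\mathbb P\subset\mathbb R^{n_{\rm p}}$, every schedule satisfies*

$$J(p)\le h+23\,g\sqrt{n_{\rm p}\ln(1+n_{\rm x}/n_{\rm p})}.$$

*Proof.* Write $n=n_{\rm x}$. If $n\le n_{\rm p}$, then $n_{\rm p}\ln(1+n/n_{\rm p})\ge n\ln2$, and (4) suffices. Otherwise let $L=\lceil n/n_{\rm p}\rceil$, so that

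$$2\le L\le1+n/n_{\rm p},\qquad n\le Ln_{\rm p}\le2n.$$

*Step 1: Decoupling the blocks.* For $q\in\mathbb P^L$, let $\Phi(q)\in\mathbb R^{n\times nL}$ map $\mathrm{col}(w_0,\dots,w_{L-1})$ to $x_L$. Let $\Pi(q)$ be the orthogonal projector onto the range of $\Phi(q)^\top$.

Take $N$ divisible by $L$, and split a realization of the schedule into blocks $q^1,q^2,\ldots\in\mathbb P^L$. Let $G$ be the corresponding matrix $G_N$. Let $T$ and $\Pi$ be block diagonal with blocks $G_L(q^j)$ and $\Pi(q^j)$.

An input in the kernel of $\Pi$ returns the state to zero at the end of each block. Hence $(G-T)(I-\Pi)=0$, and

$$|Gw|=|Tw+(G-T)\Pi w|\le|Tw|+2g|\Pi w|.$$

Maximize over each block separately and take $L_2$-norms. Since the output energy is nondecreasing in $N$, multiples of $L$ suffice in (3). With $\omega\sim\mathcal N(0,I_{nL})$, we obtain

$$J(p)\le\frac{\alpha_1+2g\alpha_2}{\sqrt L},\qquad \alpha_1=\Big\|\max_{q\in\mathbb P^L}|G_L(q)\omega|\Big\|_{L_2},\quad \alpha_2=\Big\|\sup_{q\in\mathbb P^L}|\Pi(q)\omega|\Big\|_{L_2}. \tag{6}$$

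*Step 2: The response within a block.* Let $f$ be a matrix polynomial of degree at most two with $\|f\|\le g$ on $\mathbb P$. For $a,c\in\mathbb P$, its derivative satisfies

$$f'(c)(a-c)=-3f(c)+4f\big(\tfrac{a+c}2\big)-f(a),$$

which has norm at most $8g$. Also, $f(p)-f(\hat p)=f'(c)(p-\hat p)$ at $c=(p+\hat p)/2$. Therefore $\|f(p)-f(\hat p)\|\le16\delta g$ whenever $p,\hat p\in\mathbb P$ and $p-\hat p\in\delta(\mathbb P-\mathbb P)$.

The set $\mathbb P-\mathbb P$ is the unit ball of a norm on its span, and it contains a translate of $\mathbb P$. By volume comparison, $\mathbb P$ contains a $\delta$-net $\mathbb P_\delta$ in this norm with at most $(1+2/\delta)^{n_{\rm p}}$ points. For $\delta=1/(16L^2)$, this number is at most $L^{8n_{\rm p}}$.

Replacing the scheduling values one at a time shows that each $G_L(q)$ is within $g/L$ of some $G_L(\hat q)$ with $\hat q\in\mathbb P_\delta^L$. By (4) and Lemma 1,

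$$\alpha_1\le\sqrt L\,h+4g\sqrt{Ln_{\rm p}\ln L}+g\sqrt{n/L}. \tag{7}$$

*Step 3: The coupling between blocks.* Let $\mathcal S$ be the set of unit vectors of the form $\Phi(q)^\top y$, with $q\in\mathbb P^L$ and $y\in\mathbb R^n$. Then $\sup_q|\Pi(q)\omega|=\sup_{v\in\mathcal S}v^\top\omega$. Put $\epsilon=L^{-1/2}$, and let $v_1,\dots,v_\nu$ be a maximal $\epsilon$-separated subset of $\mathcal S$. Volume comparison gives the crude bound $\ln\nu\le2nL/\epsilon$.

To improve it, draw $s=13nL^2$ independent standard Gaussian vectors $\zeta_i$. The hyperplane orthogonal to $\zeta_i$ separates two given points $v_j,v_l$ with probability equal to their angle divided by $\pi$. This is at least $\epsilon/\pi$. The probability that some pair is never separated is at most

$$\nu^2e^{-s\epsilon/\pi}\le\exp\big((4-13/\pi)nL^{3/2}\big)<1.$$

Almost surely no $\zeta_i^\top v_j$ vanishes. Hence, for some choice of the $\zeta_i$, the polynomials $(q,y)\mapsto\zeta_i^\top\Phi(q)^\top y$ attain at least $\nu$ sign vectors in $\{-1,1\}^s$.

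These polynomials have degree at most $2L$ in $D=Ln_{\rm p}+n$ variables, and $2n\le D\le2Ln_{\rm p}\le s$. Lemma 2 yields

$$\nu\le(52eL^3)^D\le L^{22Ln_{\rm p}}.$$

Every $v\in\mathcal S$ is within $\epsilon$ of some $v_j$. Lemma 1 with $T_j=v_j^\top$ now gives

$$\alpha_2\le1+\sqrt{44Ln_{\rm p}\ln L}+\sqrt n. \tag{8}$$

*Step 4: Collecting terms.* Substituting (7) and (8) into (6), and using $n\le Ln_{\rm p}$,

$$J(p)\le h+g\sqrt{n_{\rm p}}\Big((4+2\sqrt{44})\sqrt{\ln L}+2+3L^{-1/2}\Big).$$

For $L\ge2$ we have $2+3L^{-1/2}\le5\sqrt{\ln L}$. Since $9+2\sqrt{44}<23$, the claim follows. ∎

**Remark 1 (On Step 3).** Separating a packing by random tests is Dudley's argument [12]. The general covering bounds for polynomial images in [13] could also be used. They involve the logarithm of the ambient dimension, and would give $\ln n_{\rm x}$ in place of $\ln(1+n_{\rm x}/n_{\rm p})$.

## 4 Tightness of the bounds

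Theorems 1 and 2 allow the schedule to know all future noise. We now show that static, analytic scheduling maps already attain the same worst-case order. Define

$$\Gamma(n_{\rm x},n_{\rm p})=\sup\frac{J(\psi)-h}{g}.$$

The supremum runs over quadratically stable closed loops (2) with $g>0$, with $n_{\rm x}$ states, any number of inputs and $\mathbb P=[-1,1]^{n_{\rm p}}$, and over real-analytic $\psi:\mathbb R^{n_{\rm x}}\to\mathbb P$. Let $\Gamma_{\rm aff}$ be the same supremum over affine closed loops.

### 4.1 Scheduled delay lines

The following lemma, proved in Appendix A, lets us work with schedules that have memory.

**Lemma 3 (Static maps suffice).** *Let (2) be quadratically stable and let $p$ be causal. For every $\epsilon>0$, there is a real-analytic $\psi:\mathbb R^{n_{\rm x}}\to\mathbb P$ with $J(\psi)^2\ge\underline J(p)^2-\epsilon$.*

Let $\mathbb P=[-1,1]$. For $t=1,\dots,\tau$, let $F_t(p)\in\mathbb R^{d_t\times d_{t-1}}$ have degree at most two, with $\|F_t\|\le1$ on $\mathbb P$ and $d_\tau=1$. For $\kappa\ge2$, define the *delay line*

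$$x^0_{k+1}=w^0_k,\qquad x^t_{k+1}=\kappa F_t(p_k)x^{t-1}_k+w^t_k,\qquad y_k=\kappa^{-\tau}x^\tau_k. \tag{9}$$

Its state matrix has the form $M_0+pM_1+p^2M_2$. It is therefore the closed loop of (1) with

$$A(p)=M_0+pM_1,\qquad B(p)=\begin{bmatrix}I&pI\end{bmatrix},\qquad K(p)=\mathrm{col}(0,pM_2).$$

Choose $Q$ such that $x_k^\top Qx_k=y_k^2$, and let $R=\varrho I$. Then $|z_k|\ge|y_k|$, with equality if all $F_t$ are affine. Put $\phi(q)=F_\tau(q_\tau)\cdots F_1(q_1)$. With the convention $w_j=0$ for $j<0$,

$$y_{k+\tau}=\phi(p_k,\dots,p_{k+\tau-1})\,w^0_{k-1}+\sum_{t=1}^\tau\kappa^{-t}F_\tau(p_{k+\tau-1})\cdots F_{t+1}(p_{k+t})\,w^t_{k+t-1}. \tag{10}$$

**Lemma 4 (Delay lines).** *For small $\varrho>0$, the system (9) is certified with levels $(2,2)$. Moreover, with $\xi\sim\mathcal N(0,I_{d_0})$,*

$$\sup_{\psi\ \rm analytic}J(\psi)^2\ge\frac1\tau\,\mathbb E\max_{q\in[-1,1]^\tau}(\phi(q)\xi)^2.$$

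*Proof.* Let $P$ be block diagonal with blocks $b_tI_{d_t}$, where $b_0=2$ and $b_t=\kappa^2b_{t-1}+2$. Then

$$A_{\rm CL}PA_{\rm CL}^\top\preceq P-2I,\qquad A_{\rm CL}PQ^{1/2}=0,\qquad \operatorname{tr}(QP)=\kappa^{-2\tau}b_\tau<8/3.$$

So (5) holds with $\eta=\gamma=2$, $\varrho=0$ and a small $S\succ0$. By compactness, it also holds for small $\varrho>0$.

At the times $k=1,1+\tau,1+2\tau,\dots$, choose $(p_k,\dots,p_{k+\tau-1})$ as a measurable maximizer of $(\phi(q)w^0_{k-1})^2$. This schedule is causal and depends only on the sequence $w^0$. Given $w^0$, the sum in (10) has mean zero. Hence $\mathbb Ey_{k+\tau}^2\ge\mathbb E\max_q(\phi(q)\xi)^2$ at these times. Now apply Lemma 3. ∎

### 4.2 The exact constant for affine closed loops

The *multiplexer* is the delay line with $d_t=2^{\tau-t}$ and

$$F_t(p)=\begin{bmatrix}\frac{1+p}2&\frac{1-p}2\end{bmatrix}\otimes I_{d_t}. \tag{11}$$

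Index the coordinates of $\mathbb R^{d_0}$ by words in $\{-1,1\}^\tau$, in such a way that $\phi(q)\xi=\xi_q$ for each word $q$.

**Proposition 1 (Affine lower bound).** $\ \sup_{n_{\rm x}}\Gamma_{\rm aff}(n_{\rm x},1)\ge\sqrt{2\ln2}$.

*Proof.* We use a prefix-synchronized code, as in [14]. Let $r\ge2$ and $\tau=r^2+r+1$. A word belongs to $\mathcal C$ if it starts with $r$ symbols $-1$ and one $+1$, followed by $r$ groups of length $r$ that each end in $+1$. There are $2^{r(r-1)}$ such words.

Two occurrences of codewords in a sequence cannot overlap. Otherwise, the initial run of $-1$'s of the later word would either lie inside the earlier word, away from its start, or contain its last symbol. Both are impossible.

In the multiplexer, multiply $F_1$ on the right by the coordinate projector onto $\mathcal C$. By (10), different outputs involve disjoint sets of noise variables, so the rows of $G_N$ are orthogonal. For a schedule with values $\pm1$, the row of $y_{k+\tau}$ has squared norm at most

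$$\mathbf 1\{(p_k,\dots,p_{k+\tau-1})\in\mathcal C\}+\epsilon,\qquad\epsilon=1/(\kappa^2-1).$$

Both $\|G_N\|$ and $\|G_N\|_{\rm F}$ are maximal at such schedules, by separate convexity. Since codewords do not overlap, we obtain $g^2\le1+\epsilon$ and $h^2\le1/\tau+\epsilon$.

The expected maximum of the squares of $\nu$ independent standard Gaussians is $(2+o(1))\ln\nu$. Lemma 4 therefore gives

$$\sup_\psi J(\psi)^2\ge\frac1\tau\,\mathbb E\max_{q\in\mathcal C}\xi_q^2\longrightarrow2\ln2\quad\text{as }r\to\infty.$$

Let $r$ and $\kappa$ tend to infinity. ∎

### 4.3 The logarithm for quadratic closed loops

In an affine closed loop, a scalar scheduling variable effectively makes one binary choice per step. A quadratic term gives it more freedom, because $f(\theta)=1+\mathrm i\theta-\theta^2/2$ follows the unit circle to second order. We use this to align many phases at once. The mechanism is related to the logarithmic factor in the supremum of random trigonometric polynomials [15, Ch. 6].

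**Proposition 2 (Quadratic lower bound).** *For each integer $m\ge1$, there is a closed loop with $\mathbb P=[-1,1]$ and $n_{\rm x}\le2^{66m}$ that is certified with levels $(2,2)$ and satisfies*

$$\sup_{\psi\ \rm analytic}J(\psi)^2\ge\pi m/8.$$

*Proof.* *Construction.* Let $\tau=2^{32m}$, and let $H\in\{-1,1\}^{\tau\times\tau}$ be a Hadamard matrix, so $HH^\top=\tau I$. Put

$$\lambda=4^m\sqrt{\tau\ln\tau},\qquad\delta=2\pi\lambda/\tau,\qquad\epsilon=(\delta/4)^3/6.$$

These values satisfy

$$2\tau\epsilon=\frac{\pi^3}{24}(32m\ln2)^{3/2}\,2^{-10m}<\frac15. \tag{12}$$

Identify $\mathbb R^{2m\tau}$ with $\mathbb C^{m\tau}$, with coordinates $(j,\ell)$ for $1\le j\le\tau$ and $1\le\ell\le m$. Let $D_t(p)$ multiply coordinate $(j,\ell)$ by

$$\frac{f(\delta\,4^{-\ell}H_{jt}\,p)}{1+\epsilon}.$$

For real $\theta$ we have $|f(\theta)-e^{\mathrm i\theta}|\le|\theta|^3/6$. For $|p|\le1$, each factor thus has modulus at most one and is within $2\epsilon$ of $\exp(\mathrm i\delta4^{-\ell}H_{jt}p)$. Set $F_t=D_t$ for $t<\tau$, and

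$$F_\tau(p)\xi=\frac1{\sqrt{m\tau}}\operatorname{Re}\sum_{j,\ell}\big(D_\tau(p)\xi\big)_{j\ell}.$$

This is a delay line with $n_{\rm x}=2m\tau^2+1\le2^{66m}$. Telescoping the products and using (12), every $q\in[-1,1]^\tau$ satisfies

$$\phi(q)\xi\ge\frac1{\sqrt{m\tau}}\sum_{j,\ell}\Big(\operatorname{Re}\big(e^{\mathrm i\delta4^{-\ell}(Hq)_j}\xi_{j\ell}\big)-\tfrac15|\xi_{j\ell}|\Big). \tag{13}$$

*Aligning the phases.* Fix $\xi$. For each $j$, there is an integer $0\le s_j<4^m$ such that, for all $\ell$, the angle $2\pi s_j/4^\ell$ is within $\pi/4$ of $-\arg\xi_{j\ell}$ modulo $2\pi$. To find it, choose the base-4 digits starting from the least significant one. The $\ell$-th digit moves the $\ell$-th angle in steps of $\pi/2$, and later digits do not affect that angle.

Replacing $s_j$ by $s_j-4^m$ changes none of these angles. Make this replacement independently for each $j$, with probability $s_j/4^m$, and call the result $\tilde s$. Its entries have mean zero and lie in intervals of length $4^m$. Hoeffding's inequality [9, Sec. 2.6] gives

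$$\Pr\big(|(H^\top\tilde s)_t|>\lambda\big)\le2\exp\Big(-\frac{2\lambda^2}{16^m\tau}\Big)=\frac2{\tau^2}.$$

By a union bound, some realization has $q:=H^\top\tilde s/\lambda\in[-1,1]^\tau$. For this $q$ we have $\delta Hq=2\pi\tilde s$. Since $\cos(\pi/4)-1/5>1/2$, inequality (13) gives

$$\max_q\phi(q)\xi\ge\frac1{2\sqrt{m\tau}}\sum_{j,\ell}|\xi_{j\ell}|.$$

For $\xi\sim\mathcal N(0,I_{2m\tau})$, we have $\mathbb E|\xi_{j\ell}|=\sqrt{\pi/2}$. Jensen's inequality yields $\mathbb E\max_q(\phi(q)\xi)^2\ge\pi m\tau/8$, and Lemma 4 completes the proof. ∎

### 4.4 The gap in all dimensions

**Theorem 3 (Worst-case embedding gap).** *There is an absolute constant $c>0$ such that, for all $n_{\rm x}\ge2$ and $n_{\rm p}\ge1$,*

$$c\sqrt{n_{\rm p}\ln(1+n_{\rm x}/n_{\rm p})}\le\Gamma(n_{\rm x},n_{\rm p})\le23\sqrt{n_{\rm p}\ln(1+n_{\rm x}/n_{\rm p})},$$

$$c\sqrt{\min\{n_{\rm p},n_{\rm x}\}}\le\Gamma_{\rm aff}(n_{\rm x},n_{\rm p})\le\sqrt{\min\{2n_{\rm p}\ln2,\ n_{\rm x}\}}.$$

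*Moreover, $\lim_{n_{\rm x}\to\infty}\Gamma_{\rm aff}(n_{\rm x},n_{\rm p})=\sqrt{2n_{\rm p}\ln2}$.*

*Proof.* The upper bounds follow from (4) and Theorems 1 and 2.

For the lower bounds, take $r$ decoupled copies of a system with one scheduling variable, each copy with its own variable. Then $J(\psi)$ is multiplied by $\sqrt r$, the norm $h$ is multiplied by at most $\sqrt r$, and $g$ is unchanged. Unused scheduling variables and unweighted states with zero dynamics can be added freely. Hence

$$\Gamma(n_{\rm x},n_{\rm p})\ge\sqrt r\,\Gamma(d,1)\qquad\text{if }r\le n_{\rm p}\text{ and }rd\le n_{\rm x}, \tag{14}$$

and the same holds for $\Gamma_{\rm aff}$. Taking $r=n_{\rm p}$ and using Proposition 1 gives the limit.

Example 1 with $a=0.9$ has $J(\psi)>h$. So there is a $c_0>0$ with $\Gamma(d,1)\ge\Gamma_{\rm aff}(d,1)\ge c_0$ for all $d\ge2$. For large $d$, Proposition 2 with $m=\lfloor(\log_2d)/66\rfloor$ gives $\Gamma(d,1)\ge(\sqrt{\pi m/8}-2)/2$. Together these yield $\Gamma(d,1)\ge c_1\sqrt{\ln(1+d)}$ for all $d\ge2$, with an absolute $c_1>0$.

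Apply (14) with $r=\min\{n_{\rm p},\lfloor n_{\rm x}/2\rfloor\}$ and $d=\lfloor n_{\rm x}/r\rfloor\ge2$. Since $r\ge\min\{n_{\rm p},n_{\rm x}\}/3$, the affine lower bound follows.

If $r=n_{\rm p}$, then $(1+d)^2\ge1+n_{\rm x}/n_{\rm p}$. Otherwise $r\ge n_{\rm x}/3\ge\frac13n_{\rm p}\ln(1+n_{\rm x}/n_{\rm p})$. In both cases $r\ln(1+d)\ge\frac13n_{\rm p}\ln(1+n_{\rm x}/n_{\rm p})$, which gives the remaining bound. ∎

**Remark 2 (Size of the constants).** We have not optimized $23$ or $c$, and the systems of Proposition 2 are very large. Their role is to show that no correction independent of $n_{\rm x}$ follows from (5). The upper bounds improve on $g\sqrt{n_{\rm x}}$ only when there are sufficiently many states per scheduling variable.

## 5 Data-driven synthesis with a nonlinear performance guarantee

Theorem 2 applies directly to any controller for which both norms have been bounded, for instance by the data-driven tests of [1]. We now give stronger LMIs with a small correction that does not depend on $n_{\rm x}$. They combine the parametrization of [1] with the standard relaxation over pairs of vertices [16].

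Let $\{u_k^{\rm d},p_k^{\rm d},x_k^{\rm d}\}$ be an open-loop trajectory of the plant with $w=0$. Let $U$, $X_+$ and $\mathcal G$ have the columns $u_k^{\rm d}$, $x_{k+1}^{\rm d}$ and $\mathrm{col}(x_k^{\rm d},p_k^{\rm d}\otimes x_k^{\rm d},u_k^{\rm d},p_k^{\rm d}\otimes u_k^{\rm d})$, respectively. Then $X_+=[\mathcal A\ \ \mathcal B]\,\mathcal G$, where $\mathcal A$ and $\mathcal B$ collect the coefficients of $A$ and $B$. The consistency condition of [1, Thm. 3] is

$$\begin{bmatrix}P&0&0\\0&I_{n_{\rm p}}\otimes P&0\\Y_0&\bar Y&0\\0&I_{n_{\rm p}}\otimes Y_0&I_{n_{\rm p}}\otimes\bar Y\end{bmatrix}=\mathcal G\mathcal F. \tag{15}$$

If $\mathcal G$ has full row rank, it places no restriction on $P,Y_0,\bar Y$. For $\mathbb P=\mathrm{co}\{\mathtt p^1,\dots,\mathtt p^{n_{\rm v}}\}$, define

$$\Lambda_{ij}=\tfrac12\,\mathrm{col}\big(2,\ \mathtt p^i+\mathtt p^j,\ \mathtt p^i\otimes\mathtt p^j+\mathtt p^j\otimes\mathtt p^i\big)\otimes I_{n_{\rm x}}.$$

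**Theorem 4 (Data-driven synthesis for all scheduling maps).** *Suppose that $P\succ0$, $S$, $Y_0$, $\bar Y$, $\mathcal F$ and $\eta,\gamma>0$ satisfy (15), the inequality $\operatorname{tr}(QP)+\operatorname{tr}S<\eta^2$ and, for all $i\le j$,*

$$\begin{bmatrix}P&*&*&*\\X_+\mathcal F\Lambda_{ij}&P-I&0&0\\Q^{1/2}P&0&\gamma^2I&0\\R^{1/2}U\mathcal F\Lambda_{ij}&0&0&\gamma^2I\end{bmatrix}\succ0,\qquad\begin{bmatrix}S&R^{1/2}U\mathcal F\Lambda_{ij}\\ *&P\end{bmatrix}\succ0. \tag{16}$$

*Then $K(p)=(Y_0+\bar Y(p\otimes I))P^{-1}$ quadratically stabilizes the plant. Under Gaussian noise, every schedule, including $p_k=\psi(x_k)$ for any measurable $\psi:\mathbb R^{n_{\rm x}}\to\mathbb P$, satisfies*

$$J(p)\le\eta+\gamma\sqrt{2\ln\frac{n_{\rm v}(n_{\rm v}+1)}2}. \tag{17}$$

*Proof.* Let $\Lambda(p)=\mathrm{col}(1,p,p\otimes p)\otimes I$. Multiplying (15) by $\Lambda(p)$ gives

$$\mathcal G\mathcal F\Lambda(p)=\mathrm{col}\big(P,\ p\otimes P,\ K(p)P,\ p\otimes(K(p)P)\big).$$

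Hence $X_+\mathcal F\Lambda(p)=A_{\rm CL}(p)P$ and $U\mathcal F\Lambda(p)=K(p)P$. If $p=\sum_i\lambda_i\mathtt p^i$ is a convex combination, then $\Lambda(p)=\sum_{i,j}\lambda_i\lambda_j\Lambda_{ij}$.

Now regard $\Lambda\in\mathrm{co}\{\Lambda_{ij}\}$ as the scheduling variable of a system with state matrix $X_+\mathcal F\Lambda P^{-1}$ and gain $U\mathcal F\Lambda P^{-1}$. This system is affine in $\Lambda$, and its trajectories include those of (2). By convexity and Schur complements, (16) gives (5) on the whole polytope. So the system is quadratically stable, and its two norms are at most $\eta$ and $\gamma$. Theorem 1 with $n_{\rm v}(n_{\rm v}+1)/2$ points gives (17). ∎

**Remark 3 (Optimizing the guarantee).** Write the right-hand side of (17) as $\eta+\mu\gamma$. Its square is the infimum of $\eta^2/(1-s)+\mu^2\gamma^2/s$ over $s\in(0,1)$. For each $s$, minimizing this expression is a semi-definite program, because the constraints are linear in $\eta^2$ and $\gamma^2$.

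## 6 Comparison with second-order bounds

Suppose that $\tilde P\succeq0$ satisfies

$$A_{\rm CL}^\top\tilde PA_{\rm CL}-\tilde P+C_{\rm CL}^\top C_{\rm CL}\preceq0\quad\text{on }\mathbb P. \tag{18}$$

This inequality underlies [1, Thm. 4] and is of the type used in [5, 6]. Summing the expected increments of $x_k^\top\tilde Px_k$ gives $J(p)^2\le\operatorname{tr}\tilde P$. This holds for every causal schedule and every i.i.d. noise with zero mean and identity covariance. The bound is exact for time-invariant systems, so neither it nor ours dominates the other. The next result shows how much it can lose.

**Proposition 3 (Gaussian versus general white noise).** *Consider the multiplexer (11) with $\kappa=2$, which has $n_{\rm x}=2^{\tau+1}-1$ states.*

1. *Under Gaussian noise, $J(p)\le2+2\sqrt{2\ln2}<4.4$ for every schedule.*
2. *For some i.i.d. noise with zero mean and identity covariance, there is a causal schedule with $J(p)^2\ge n_{\rm x}/2$. In particular, every solution of (18) has $\operatorname{tr}\tilde P\ge n_{\rm x}/2$.*

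*Proof.* The first claim follows from Lemma 4 and Theorem 1.

For the second, keep $w^1,\dots,w^\tau$ Gaussian and independent of $w^0$. With probability $1-\epsilon$, let $w^0_k=0$. Otherwise, let $w^0_k$ be $\pm\sqrt{2^\tau/\epsilon}$ times the coordinate vector of a word $q$, with the sign and the word chosen uniformly. This noise has zero mean and identity covariance.

Whenever $w^0_{k-1}\ne0$, let the schedule start playing the corresponding word at time $k$, abandoning any earlier word. When no word is being played, set $p_k=1$. A word is completed with probability $(1-\epsilon)^{\tau-1}$. By (10),

$$\mathbb Ey_{k+\tau}^2\ge2^\tau(1-\epsilon)^{\tau-1}\qquad\text{for all }k\ge1.$$

This exceeds $n_{\rm x}/2$ for small $\epsilon$. ∎

Thus a bound that uses only independence and the first two moments of the noise can overestimate the Gaussian performance by a factor of order $\sqrt{n_{\rm x}}$. The proposition also shows that Theorems 1 and 2 do not extend to arbitrary white noise.

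## 7 Conclusion

An LPV $\mathcal H_2^{\rm g}$ certificate does not by itself bound the noise response of the embedded nonlinear system. Under Gaussian noise it does so after adding a multiple of the $\ell_2$-gain. On boxes and for $n_{\rm x}\ge 2$, the worst-case multiple has order $\sqrt{n_{\rm p}\ln(1+n_{\rm x}/n_{\rm p})}$. Without the $p\otimes p$ term, it is at most $\sqrt{2n_{\rm p}\ln2}$ and tends to this value as $n_{\rm x}$ grows. A correction of this kind can be included in direct data-driven synthesis. The sharp constant in the quadratic case, and the treatment of noisy data, remain open.

## Appendix A: From causal schedules to scheduling maps

We prove Lemma 3 by the vanishing-discount method [17], followed by smoothing.

### A.1 The discounted value function

By quadratic stability and compactness, there is a $\rho<1$ such that $|A_{\rm CL}(p)x|_*\le\rho|x|_*$ on $\mathbb P$, where $|x|_*=|P^{-1/2}x|$. Hence $|x_k|_*\le\sum_{i<k}\rho^{k-1-i}|w_i|_*$. In particular, $\mathbb E|x_k|^4$ is bounded uniformly over $k$ and over all schedules.

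Fix $\beta\in(0,1)$. Put $V_0=0$ and

$$V_{j+1}(x)=\max_{p\in\mathbb P}\Big\{|C_{\rm CL}(p)x|^2+\beta\,\mathbb EV_j(A_{\rm CL}(p)x+w)\Big\}.$$

By induction, the $V_j$ are convex, even and nondecreasing in $j$. Choose $a$ such that $|C_{\rm CL}(p)x|^2\le a(1-\rho^2)|x|_*^2$ on $\mathbb P$. Induction also gives

$$0\le V_j(x)\le a|x|_*^2+\frac{a\,\mathbb E|w|_*^2}{1-\beta}.$$

The limit $V$ is therefore finite, convex and even. So it is continuous, and $V\ge V(0)$. By monotone convergence,

$$V(x)=\max_{p\in\mathbb P}W(x,p),\qquad W(x,p)=|C_{\rm CL}(p)x|^2+\beta\,\mathbb EV(A_{\rm CL}(p)x+w),$$

where $W$ is continuous by dominated convergence.

Along the given causal schedule, $\mathbb EV(x_k)\ge\mathbb E|z_k|^2+\beta\,\mathbb EV(x_{k+1})$. Thus $V(0)\ge\sum_k\beta^k\mathbb E|z_k|^2$. The lower Abel limit of a bounded sequence is at least its lower Cesàro limit. We can therefore fix $\beta$ such that

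$$(1-\beta)V(0)\ge\underline J(p)^2-\epsilon/2. \tag{19}$$

### A.2 An analytic near-maximizer

Since $W$ is continuous and $\mathbb P$ is compact, there is a Borel map $\psi_0$ with $W(x,\psi_0(x))=V(x)$. Let $\psi_\sigma$ be its convolution with the $\mathcal N(0,\sigma^2I)$ density. This map is real-analytic, takes values in the convex set $\mathbb P$, and tends to $\psi_0$ almost everywhere as $\sigma\to0$. The loss

$$\Delta_\sigma(x)=V(x)-W(x,\psi_\sigma(x))$$

thus satisfies $0\le\Delta_\sigma\le V$, and $\Delta_\sigma\to0$ almost everywhere.

Now let $p_k=\psi_\sigma(x_k)$. For $k\ge1$, the state $x_k$ is the sum of $w_{k-1}$ and an independent vector, so its density is at most one. For every $r>0$,

$$\mathbb E\Delta_\sigma(x_k)\le\int_{|x|\le r}\Delta_\sigma(x)\,dx+\mathbb E\big[V(x_k)\mathbf 1\{|x_k|>r\}\big].$$

By the fourth-moment bound, the last term tends to zero as $r\to\infty$, uniformly in $k$ and $\sigma$. Choosing first $r$ and then $\sigma$, we obtain $\mathbb E\Delta_\sigma(x_k)\le\epsilon/2$ for all $k\ge1$. Using $V\ge V(0)$,

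$$\begin{aligned}\mathbb E|z_k|^2&=\mathbb EV(x_k)-\beta\,\mathbb EV(x_{k+1})-\mathbb E\Delta_\sigma(x_k)\\&\ge\mathbb EV(x_k)-\mathbb EV(x_{k+1})+(1-\beta)V(0)-\epsilon/2.\end{aligned}$$

The sequence $\mathbb EV(x_k)$ is bounded. Averaging over $k$ and applying (19) gives $J(\psi_\sigma)^2\ge\underline J(p)^2-\epsilon$. ∎
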